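# Coverage Cliffs Persist under Per-Policy Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourigault and Bourigault (2026) show that reducing an off-policy log to weighted CDF indicators can multiply the cost of certifying a $p$-quantile by $p/(1-p)$. They repair the loss by storing two weight totals per policy. We determine how far such repairs can go. We give the certifier each policy's complete empirical distribution of weights and outcomes, and require power only when the poor policies share a failure mode. Let $u=1-p$, with $K$ policies, weight bound $W$, error level $\delta$, and safety margin proportional to $u$. The full log needs order $W\log(1/\delta)/u$ requests, whatever $K$ is. The per-policy summaries need order
$$
\frac Wu\,\min\Big\{\log\frac K\delta,\ \frac1u\log\frac1\delta\Big\}.
$$
The entire $p/(1-p)$ penalty therefore returns on long lists. The lower bound covers every rule and holds with five uniformly logged actions. The second branch is attained by selecting on exceedances and certifying on in-budget outcomes, with no multiplicity correction. One further total per policy, taken over half of the log, removes the penalty.

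## 1 Introduction

An operator has logged the requests served by a router and wants to deploy one of $K$ alternatives. The chosen alternative must come with evidence that at most a fraction $u=1-p$ of its requests will exceed a budget. If the log will be discarded, the operator must first decide what to keep.

Bourigault and Bourigault (2026), henceforth BB, show that weighted in-budget indicators are not enough. They recommend also keeping each policy's sum of weights and sum of squared weights. The resulting summaries are sufficient in their binary model, where every policy has a private action. For general lists, they reproduce a certificate that pays a union bound over policies. BB make no sufficiency claim for general lists, and they observe that redundancy among policies can make the union bound wasteful.

This leaves a question: can a better analysis of the stored totals exploit that redundancy? There is reason to hope so. The totals of many policies can be compared with one another, and duplicates have equal totals.

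We show that the totals can forfeit the whole benefit of redundancy. Suppose the poor policies all fail on a common set of decisions. Then a good policy is easy to find, and sample splitting certifies it at a cost independent of $K$. Every rule based on per-policy summaries must nevertheless pay for the search. That cost stops growing only when it reaches the $1/u^2$ scaling that the totals were introduced to avoid.

The result suggests an amendment to the storage rule: **keep each policy's exceedance total separately for two halves of the log.**

**Contributions.**

1. **A limit for all per-policy summaries.** At fixed relative margin, we find their required log size up to constants, jointly in $W$, $K$, $u$ and $\delta$ (Theorem 1).
2. **A certificate with no search correction.** Selection on exceedances leaves a CDF test valid on the same log (Proposition 1). This attains the lower bound on long lists.
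3. **A repair by one total.** One additional scalar per policy restores the full-log rate (Proposition 2).

## 2 Setting

The log has $n$ i.i.d. rows $(X_i,A_i,Y_i)$, with actions drawn from a known logger $\pi_0$. The candidates $\pi_1,\dots,\pi_K$ are fixed in advance. A *model* consists of a context law and a conditional outcome law, both unknown.

**Assumption 1 (Bounded overlap).** The logger's support contains that of each candidate, and the weights $w_j=\pi_j/\pi_0$ lie in $[0,W]$ for a known $W$.

Fix a budget $\tau$. Write $Z_i=\mathbf 1\{Y_i>\tau\}$ and $w_{ij}=w_j(X_i,A_i)$, and call a row with $Z_i=1$ a *failure*. Define
$$
G_j=\mathbb E[w_jZ],\qquad F_j=1-G_j,\qquad
\widehat G_j=\frac1n\sum_iw_{ij}Z_i,\qquad
\widehat F_j=\frac1n\sum_iw_{ij}(1-Z_i).
$$
Candidate $j$ is *safe* if $G_j\le u$, that is, if its $p$-quantile is at most $\tau$. A possibly randomized rule $\Psi$ outputs a candidate or the inconclusive symbol $\bot$. It is *$\delta$-valid* if, under every model, it outputs an unsafe candidate with probability at most $\delta$. BB's certificates are valid in this sense.

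The *marginal table* of candidate $j$ is the multiset $\{(w_{ij},Y_i):i\le n\}$. It determines every statistic of that candidate's weights and outcomes that ignores row order. In particular, the $K$ tables determine BB's stored summaries at every threshold. They also determine BB's empirical-Bernstein and PAC-Bayes certificates, including TailCert.

## 3 Certification from marginal tables

Fix a margin $\gamma>0$ and put $L=\log(1/\delta)$. Let $G_*=\min_jG_j$, and let $\mathcal B=\{j:G_j>u-\gamma\}$ be the set of poor candidates.

**Shared failure mode.** The class $\mathcal C_\gamma$ consists of the models in which $G_*\le u-\gamma$ and either $\mathcal B$ is empty or
$$
\mathbb E\Big[Z\min_{j\in\mathcal B}w_j\Big]\ge G_*+\gamma. \tag{1}
$$
Condition (1) says that the failures common to all poor candidates already separate them from the best one. For example, consider routers that escalate to an expensive model at different cutoffs of one score, where only that model can exceed the budget. They satisfy (1) whenever $G_*\le u-2\gamma$.

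A rule has *power $3/4$* if it outputs a safe candidate with probability at least $3/4$ under every model in $\mathcal C_\gamma$. Let $n_{\rm full}$ be the least $n_0$ such that a $\delta$-valid rule with this power exists for every $n\ge n_0$. Define $n_{\rm marg}$ likewise for rules that see only the $K$ marginal tables. Such rules may process the tables jointly.

**Four-action family.** Four target actions are each logged with probability $1/W$, where $W\ge5$. A dummy action takes the remaining probability. Contexts are vectors $x\in\{1,2,3,4\}^K$, and candidate $j$ plays $x_j$. Outcomes are binary, with $Y=Z$. A context thus records what $K$ deterministic routers propose for a request.

**Theorem 1 (Certification cost with and without row alignment).** *Let $p\in[1/2,1)$, $0<\gamma\le u/4$, $0<\delta\le1/4$, $K\ge1$ and $W\ge5$. On the four-action family, the following bounds hold with absolute constants.*

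*(a) Full logs.*
$$
n_{\rm full}\asymp\frac{WuL}{\gamma^2}.
$$

*(b) Marginal tables.*
$$
\frac W{\gamma^2}\min\{uL+\gamma\log K,\ L\}
\ \lesssim\ n_{\rm marg}\ \lesssim\
\frac W{\gamma^2}\min\{uL+u\log K,\ L\}.
$$

*Both upper bounds hold for every candidate list satisfying Assumption 1.*

At relative margin $\gamma=cu$, with fixed $c\in(0,1/4]$, the bounds in (b) match and
$$
\frac{n_{\rm marg}}{n_{\rm full}}\asymp\min\Big\{\frac{\log(K/\delta)}{\log(1/\delta)},\ \frac pu\Big\}.
$$
For $\log K\le L/u$, BB's union-bound rate therefore cannot be improved using the tables, although the full log pays nothing for search. For longer lists, the cost is of order $WL/u^2$. This is the order of BB's CDF-only lower bound for a single candidate. At any margin, the ratio is of order $p/u$ once $\log K\ge L/\gamma$.

The null models in the proof contain no safe candidate. The lower bound thus also applies to rules that output a mixture, or merely assert that a safe candidate exists.

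**A worked two-row example.** Take two failures and two candidates. In one log, the weight vectors of the two rows are $(W,W)$ and $(0,0)$. In another, they are $(W,0)$ and $(0,W)$. The marginal tables agree, but only the first log has a shared failure.

**Why comparing tables does not help.** Among many unsafe candidates, some look safe by luck. The histogram of totals would normally expose this, because lucky candidates have many less lucky relatives. Our construction removes that evidence in three steps.

- Near its extreme, a histogram of random scores has almost the same law whether the extreme required much luck or little.
- Further randomization, together with a second population of candidates, leaves only this extreme visible.
- Heavy-tailed numbers of duplicates conceal the remaining discrepancies.

One binomial count of in-budget outcomes still distinguishes the safe and unsafe cases. It carries information of order $n\gamma^2/W$. The next result shows that a rule can use information of this kind.

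**Proposition 1 (Select on failures, certify on successes).** *Under Assumption 1, let $J$ minimize $\widehat G_j$, with ties broken by index. Output $J$ if $\widehat F_J\ge p+\gamma/2$, and $\bot$ otherwise. If $n\ge16WL/\gamma^2$, this rule is $\delta$-valid and has power $3/4$.*

## 4 Recovering the full-log rate

BB's summaries determine each exceedance total $E_j=\sum_iw_{ij}Z_i$. Store also
$$
E_j^{\rm odd}=\sum_{i\text{ odd}}w_{ij}Z_i.
$$
This is enough to perform classical sample splitting (Cox, 1975) after the log has been discarded.

**Algorithm 1 (Split from stored totals).**

1. Choose $J$ minimizing $E_j^{\rm odd}$, with ties broken by index.
2. Output $J$ if $(E_J-E_J^{\rm odd})/\lfloor n/2\rfloor\le u-\gamma/2$. Otherwise output $\bot$.

**Proposition 2 (Recovery by one total).** *Under Assumption 1, Algorithm 1 is $\delta$-valid and has power $3/4$ whenever $n\ge48WuL/\gamma^2$.*

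## 5 Related work

**Summaries of off-policy logs.** BB's lower bound concerns CDF indicators without normalization information. Their repair recovers the exceedance certificate of Huang et al. (2022). Our lower bound grants all of that information. BB also prove a $\log K$ cost for full logs on well-separated lists, whereas the cost here comes entirely from summarization. Lee et al. (2026) and Shahnazari (2026) study other restrictions on what is retained for policy evaluation.

**Inference on winners.** Zrnic and Fithian (2024) and Shi and Barber (2026) use marginal estimates under unknown dependence, and improve on Bonferroni when few candidates are competitive. Painsky (2026) exploits dependence through pairwise statistics. His lower bound uses independent coordinates and concerns thresholded confidence sets.

The closest impossibility result is due to Dharamshi et al. (2024): one Gaussian vector with unknown covariance cannot be nontrivially decomposed into independent pieces. That excludes exact splitting from a summary, but does not bound the sample cost of other procedures. Theorem 1 gives such a bound for every certification rule in our setting.

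**Tools in the proofs.** Proposition 1 uses the principle behind Poisson data thinning (Neufeld et al., 2024), with the outcome supplying the partition. The converse is a two-prior testing argument. Lemma 3 is a lattice version of the Poisson edge of the random energy model (Derrida, 1981; see also Ruzmaikina and Aizenman, 2005). Lemma 4 uses the discrete stable law of Steutel and van Harn (1979), in a representation found in Devroye (1993). We prove the versions we need.

## 6 Discussion and limitations

**Size of the effect.** The converse has large constants, and its full $p/u$ penalty needs exponentially many candidates. It limits what can be guaranteed from per-policy summaries, and does not predict the loss on a particular benchmark. Appendix C shows that a loose weight bound can cause the same penalty with one candidate.

**Assumptions.** The converse uses an unknown context law. A sample of contexts would reveal how the candidates overlap, and lies outside our observation model. Betting certificates that depend on row order also lie outside it.

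**What remains open.** When $\gamma\ll u$ and $L\ll\log K\ll L/\gamma$, the bounds in Theorem 1(b) can differ. We have not determined the rate in that range.

## 7 Conclusion

Normalization totals recover which action failed, but they do not record which candidates failed together. Losing that information can cost the same factor $p/(1-p)$ as the original CDF reduction. When the poor candidates share a failure mode, one half-log total per candidate prevents the loss.

# Supplement

- **Appendix A** proves all upper bounds in the main text and Theorem 1(a).
- **Appendix B** proves the main result, the lower bound in Theorem 1(b).
- **Appendix C** treats one candidate under a loose weight bound.

**Notation conventions.** We write $\mathrm{TV}$ for total variation distance and $\mathrm{kl}$ for Bernoulli relative entropy. We use $\mathrm{kl}(x\|x')\le(x-x')^2/[x'(1-x')]$. Also, $\mathrm{kl}(x\|\delta)$ is at least $xL$ minus the binary entropy of $x$. Since $L\ge\log4$, this gives
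$$
\mathrm{kl}(3/4\,\|\,\delta)\ge L/3,\qquad \mathrm{kl}(2/3\,\|\,\delta)\ge L/5. \tag{2}
$$

## A Achievable bounds and full logs

### A.1 The concentration tool

**Lemma 1.** *Let $0\le t_0<t_1$ and $\varepsilon=\exp\{-n(t_1-t_0)^2/(2Wt_1)\}$.*

*(i) Let $\bar\xi$ average $n$ i.i.d. variables in $[0,W]$ with mean $\mu$. If $\mu\le t_0$, then $\mathbb P(\bar\xi\ge t_1)\le\varepsilon$. If $\mu\ge t_1$, then $\mathbb P(\bar\xi\le t_0)\le\varepsilon$.*

*(ii) If an index $J$ depends only on the failure rows, then*
$$
\mathbb P(F_J\le t_0,\ \widehat F_J\ge t_1)\le\varepsilon,\qquad
\mathbb P(F_J\ge t_1,\ \widehat F_J\le t_0)\le\varepsilon.
$$

*Proof.* Convexity gives $\mathbb Ee^{\lambda\xi}\le\exp\{\mu(e^{\lambda W}-1)/W\}$ for real $\lambda$. The resulting Chernoff exponents are $n/W$ times $\int_{t_0}^{t_1}\log(x/t_0)\,dx$ and $\int_{t_0}^{t_1}\log(t_1/x)\,dx$. Each integral is at least $(t_1-t_0)^2/(2t_1)$. This proves (i).

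Part (ii) is trivial if $Z=1$ almost surely. Otherwise, condition on the positions and contents of the failure rows. The other $n_+$ rows are then i.i.d. from the law given $Z=0$. For a nonempty index set $\mathcal J$, let $j^*$ maximize $\psi_j=\mathbb E[e^{\lambda w_j}\mid Z=0]$ over $\mathcal J$. Then
$$
\mathbb E\big[e^{\lambda n\widehat F_J}\mathbf 1\{J\in\mathcal J\}\big]
\le\mathbb E\,\psi_{j^*}^{\,n_+}
=\mathbb Ee^{\lambda n\widehat F_{j^*}}.
$$
Repeat the Chernoff argument with $\mathcal J=\{j:F_j\le t_0\}$ and with $\mathcal J=\{j:F_j\ge t_1\}$. ∎

**Lemma 2 (Selection).** *Under a model in $\mathcal C_\gamma$, a minimizer $J$ of the exceedance total on $n'$ rows satisfies $\mathbb P(J\in\mathcal B)\le2\exp\{-n'\gamma^2/(8Wu)\}$.*

*Proof.* Let $s$ attain $G_*$. If $J\in\mathcal B$, the average of $Z\min_{j\in\mathcal B}w_j$ is at most the average of $Zw_s$. Hence the former is at most $G_*+\gamma/2$, or the latter is at least $G_*+\gamma/2$. Apply Lemma 1(i), using (1) and $G_*+\gamma\le u$. ∎

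### A.2 Full logs: proof of Proposition 2 and Theorem 1(a)

**Sufficiency.** Each half has at least $16WuL/\gamma^2$ rows. Given the odd rows, an unsafe $J$ passes with probability at most $\delta^2$, by Lemma 1(i). Likewise, a choice $J\notin\mathcal B$ is rejected with probability at most $\delta^2$. By Lemma 2, the power is at least $1-3\delta^2\ge3/4$.

**Necessity.** Let every candidate always play action 1, and compare failure probabilities $u-\gamma$ and $u+\gamma$. The first model lies in $\mathcal C_\gamma$, and the second has no safe candidate. Data processing and (2) give
$$
\frac L3\le\frac nW\,\mathrm{kl}(u-\gamma\,\|\,u+\gamma)\le\frac{16n\gamma^2}{Wu}.\qquad∎
$$

### A.3 Marginal tables: proof of Proposition 1 and the upper bound

In Proposition 1, $J$ depends only on the failure rows. Lemma 1(ii) bounds each of the following probabilities by $e^{-n\gamma^2/(8W)}\le\delta^2$:
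$$
\mathbb P(F_J\le p,\ \widehat F_J\ge p+\gamma/2),\qquad
\mathbb P(F_J\ge p+\gamma,\ \widehat F_J\le p+\gamma/2).
$$
The first bound gives validity. The second, with Lemma 2, gives power at least $1-3\delta^2$.

The other branch is the union-bound rate used by BB. Output the same $J$ if $\widehat G_J\le u-\gamma/2$. For $n\ge16Wu\log(K/\delta)/\gamma^2$, Lemma 1(i) and a union bound give error at most $\delta^2$ and power at least $1-2\delta^2$. Use whichever rule has the smaller requirement. ∎

## B Proof of the information separation

### B.1 Statement and construction

**Proposition 3.** *There are absolute constants $C,c_0>0$ such that the following holds in the setting of Theorem 1. If $\gamma\le1/160$ and*
$$
\frac{CW}\gamma\le n\le c_0W\min\Big\{\frac{\log K}\gamma,\ \frac L{\gamma^2}\Big\}, \tag{3}
$$
*then no $\delta$-valid rule using only the marginal tables has power $3/4$.*

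To deduce Theorem 1(b), note that $n_{\rm marg}\ge n_{\rm full}\gtrsim WuL/\gamma^2$. If $\gamma>1/160$, or if (3) contains no integer, this already dominates the right side of (3) up to a constant. Otherwise Proposition 3 shows that $n_{\rm marg}$ exceeds that right side. Averaging the two lower bounds gives the claim.

Put
$$
v=4\gamma,\qquad m=\frac{nv}W,\qquad \eta=\min\{1/4,\ m^2v\},\qquad H=\frac{n\eta}W.
$$
Taking $C$ large makes $m$ large. All asymptotics refer to $m\to\infty$ and are uniform in the other parameters. We have $v\le u$, $\eta\ge10v$ and $10m\le H\le m^3$.

Let $\rho$ be the absolute constant of Lemma 3 below, and set $\theta=2\rho/(2\rho+1)\ge0.9$. Further absolute constants are chosen in the order $C_1,C_2,c_0,C$.

We construct two priors on models, indexed by $h\in\{0,1\}$. Let $a=1/2$ if $h=0$, and $a=1/100$ if $h=1$. Independently draw $y$ uniformly from $[0.11,0.12]$ and $U$ uniformly from $[0,1]$. Put $b=y-a/5>0$.

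**Candidates.** Candidates are organized into groups, whose members always play the same action.

1. Draw a Poisson number of *tickets*, with mean $9^U\exp\{2am\,\mathrm{kl}(\tfrac1{10}\|\tfrac12)\}$.
2. Attach to each ticket $\mathrm{Poisson}(\nu)$ *regular* groups, where $\nu=e^{C_1m}$. If $h=1$, also attach $\mathrm{Poisson}(m)$ *witness* groups. These are the *inner* groups.
3. Draw $\mathrm{Poisson}(\nu')$ *outer* groups, where $\nu'=e^{C_2m}$.
4. Give the groups independent sizes with generating function $1-\sqrt{1-z}$.
5. Add *spare* candidates to reach $K$, and assign indices by a uniform permutation. If the groups already hold more than $K$ candidates, make every candidate spare instead.

The overflow in step 5 has probability $o(1)$. Indeed, the expected number of groups is at most $e^{C_3m}$ for some constant $C_3$. A size exceeds $k$ with probability $\binom{2k}k4^{-k}\le k^{-1/2}$. So, with probability $1-o(1)$, there are at most $e^{2C_3m}$ groups, each of size at most $e^{5C_3m}$. They fit for small $c_0$, because (3) gives $m\le4c_0\log K$.

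**Requests.** Each request has one of three forms.

- With probability $u-v$, every candidate plays action 1, which fails.
- With probability $1-\eta-(u-v)$, every candidate plays action 1, which succeeds.
- With probability $\eta$, the request is *divided*. It then receives an inner type and an outer type, independently.

The following tables give the unconditional probabilities of the types. All coins are independent and are redrawn for each request.

| Inner type | Probability | Play of the inner groups | Failing actions |
|---|---|---|---|
| lottery | $av$ | each ticket picks 1 or 2 fairly, and its groups follow | 1, 2 |
| offset | $bv$ | 1 | 1 |
| ramp | $0.6v$ | each regular group picks 1 with probability $\theta$, else 2; witnesses play 2 | 1 |
| filler | $\phi=\eta-(a+b+0.6)v$ | 1 | none |

| Outer type | Probability | Play of the outer groups | Failing actions |
|---|---|---|---|
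| core | $0.4v$ | 3 | 3 |
| failing spread | $2v$ | each group picks 3 or 4 fairly | 3, 4 |
| passing spread | $\eta-2.4v$ | each group picks 3 or 4 fairly | none |

Spare candidates play 3 on every divided request. Target actions succeed unless stated otherwise. The dummy action fails independently, at the rate that gives a logged dummy failure probability $(2-2a-b)v/W$. This probability is at most $1/100$, and the dummy is logged with probability at least $1/5$.

The context is the vector of plays. The logged action is independent of the types and coins, so this defines a model in the four-action family.

**Risks.** Write $G_j=u-v+vr_j$. Safety means $r_j\le1$, and margin $\gamma$ means $r_j\le3/4$. The construction gives
$$
r_{\rm regular}=y+0.8a+0.6\theta,\qquad
r_{\rm witness}=y+0.8a,\qquad
r_{\rm outer}=r_{\rm spare}=2.4.
$$
If $h=0$, then $r_{\rm regular}\ge1.05$, so **every candidate is unsafe**.

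If $h=1$, then with probability $1-o(1)$ there is a witness and no overflow. In that case $r_{\rm witness}\le0.128$ and $r_{\rm regular}\le0.728$, so $\mathcal B$ contains only outer and spare candidates. They all fail on the first request form and on the core. These shared failures have mass $u-v+0.4v\ge G_*+\gamma$. Hence **the model lies in $\mathcal C_\gamma$**.

### B.2 Reduction to a histogram

Count the rows in the following disjoint events:

- each undivided request form, with action 1;
- ramp with action 1 (count $R$), and ramp with action 2 (count $R'$);
- core with action 3 (count $R_c$);
- each spread type with each of actions 3 and 4, with totals $R_f$ for failing and $R_s$ for passing;
- the union of lottery with action 1 or 2, offset with action 1, and dummy failure (count $N$);
- all remaining rows, called *idle* (count $N'$).

The event counted by $N$ has probability exactly $2v/W$. Thus these *common counts* have the same joint law under every model in either prior. They determine the total number of failures.

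Say that a candidate *matches* a row if it plays the logged action. The only idle rows matched by any candidate are filler rows with action 1. Let $\Phi$ be their number.

Among the $N$ rows, let $M$ be the number of lottery rows and $N_o$ the number of offset rows. A ticket's *score* is $N_o$ plus the number of lottery rows it matches. Let $D_h(k)$ be the number of tickets with score $k$. Scores are at most $N$.

A candidate's *position* $(e,s)$ gives the numbers of failures and successes it matches on divided requests. Given the common counts, the scores and $\Phi$, groups have independent positions with the following laws:
$$
\begin{aligned}
\text{regular, score }k:&\quad\big(k+\mathrm{Bin}(R,\theta),\ \Phi+\mathrm{Bin}(R',1-\theta)\big),\\
\text{witness, score }k:&\quad(k,\ \Phi+R'),\\
\text{outer}:&\quad\big(R_c+\mathrm{Bin}(R_f,\tfrac12),\ \mathrm{Bin}(R_s,\tfrac12)\big).
\end{aligned} \tag{4}
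$$
The two coordinates are independent. The position of a spare candidate is a function of the common counts.

A marginal table is determined by its candidate's position and the common counts. Indices are assigned uniformly. Barring overflow, it therefore suffices to couple the common counts and the total group size at each position.

### B.3 Two coupling lemmas

The best tickets beat their mean score by about $0.4m$ when $h=0$, and by only $0.008m$ when $h=1$. The first lemma shows that the lowest scores do not reveal this difference.

**Lemma 3 (Lowest scores).** *There is an absolute constant $\rho\ge100$ with the following property. Conditional on any $N$ with $|N-2m|\le m^{3/5}$, the histograms $D_0,D_1$ can be coupled so that, with probability $1-o(1)$, they have the same smallest occupied score $k_-\ge0.1m$ and*
$$
\sum_k|D_0(k)-D_1(k)|\,\rho^{-(k-k_-)}\le m^{-3}. \tag{5}
$$

*Proof.* Put $r=m^{3/5}$ and $\ell=2\lfloor(\log m)/40\rfloor$, and fix $h$. Given $N$, we have $M\sim\mathrm{Bin}(N,a)$, independently of $(y,U)$. Condition on a value with $|M-2am|\le2r$. Such values have total probability $1-o(1)$.

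**Shape.** Given $U$, the numbers of tickets matching exactly $k$ lottery rows are independent Poisson variables, also independent of $N_o$. Their means are $9^Uf(k)$, where
$$
f(k)=\exp\{2am\,\mathrm{kl}(\tfrac1{10}\|\tfrac12)\}\binom Mk2^{-M}.
$$
Stirling's formula gives $\log f(\lfloor M/10\rfloor)=O(r)$. The ratio
$$
\frac{f(k+1)}{f(k)}=\frac{M-k}{k+1}
$$
decreases in $k$, and equals $9+O(r/m)$ when $k=M/10+O(r)$. Hence the first integer $k_M$ with $f(k_M)\ge1$ satisfies $k_M=am/5+O(r)$ and $f(k_M)\le10$.

Write $U+\log_9f(k_M)=z+\Theta$, with $z\in\{0,1,2\}$ and $\Theta\in[0,1)$. The fractional part $\Theta$ is exactly uniform. Set $k^\circ=N_o+k_M-z$. Given $U$ and $N_o$, the mean $\mu_d$ of $D_h(k^\circ+d)$ satisfies
$$
\mu_d=9^{\Theta+d}\big(1+O(\ell r/m)\big)\qquad(|d|\le\ell).
$$
Monotonicity of the ratios also gives $\mu_d=O(10^d)$ for all $d\ge0$, and $\mu_d=O(8^d)$ for all $d\le0$.

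The TV distance between two Poisson laws is at most the difference of their means. Replacing $\mu_d$ by $9^{\Theta+d}$ for all $|d|\le\ell$ therefore costs $O(9^\ell\ell r/m)=o(1)$, since $9^\ell\le m^{0.11}$.

**Location.** Given $M$ and $U$, the count $N_o$ is binomial with $N-M$ trials and parameter $b/(2-2a)$. This parameter is uniform on an interval of length $0.01/(2-2a)$. The beta integral gives, for every $k$,
$$
\mathbb P(N_o=k\mid M,U)\le\frac{2-2a}{0.01(N-M+1)}=\frac{1+o(1)}{0.01m}.
$$
With probability $1-o(1)$, we also have $k^\circ=ym+O(r)$ and $k^\circ\in[0.11m,0.12m]$. These two facts place the conditional law of $k^\circ$ within $o(1)$ of the uniform law on the integers in that interval.

**Coupling.** The vector $\big(k^\circ,(D_h(k^\circ+d))_{|d|\le\ell}\big)$ is thus within $o(1)$ of a law that does not depend on $h$. Couple its two versions to agree with probability $1-o(1)$.

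With probability $1-o(1)$, neither histogram has a score below $k^\circ-\ell$, and the score $k^\circ+\ell/2$ is occupied. They then share a minimum $k_-\in[k^\circ-\ell,k^\circ+\ell/2]$, which is at least $0.1m$. The left side of (5) is then at most
$$
\sum_{h=0}^1\sum_{d>\ell}D_h(k^\circ+d)\,\rho^{\ell/2-d}.
$$
With each histogram centered at its own $k^\circ$, this sum has expectation $O((10/\sqrt\rho)^\ell)$. That is $O(m^{-4})$ when $\sqrt\rho=10e^{80}$. Markov's inequality proves (5). ∎

The second lemma shows that the group sizes conceal small relative changes in the expected number of groups, however large that number is.

**Lemma 4 (Masking by duplicates).** *Let $\Sigma_q$ be the total size of $\mathrm{Poisson}(q)$ groups. If $0\le q\le q'$ and $q'>0$, then $\mathrm{TV}(\Sigma_q,\Sigma_{q'})\le1-q/q'$.*

*Proof.* We may assume $q>0$. For a standard normal $\zeta$, we have $\mathbb Ee^{-t/(2\zeta^2)}=e^{-\sqrt t}$ for $t\ge0$. Hence
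$$
\mathbb Ez^{\Sigma_q}=e^{-q\sqrt{1-z}}=\mathbb E\exp\Big\{-\frac{1-z}{2(\zeta/q)^2}\Big\}.
$$
So $\Sigma_q$ is obtained from $\zeta/q$ by a Poisson kernel that does not depend on $q$. The density of $\zeta/q$ is everywhere at least $q/q'$ times that of $\zeta/q'$. The claim follows by data processing. ∎

### B.4 Matching the tables

Let $\Omega_h$ consist of the common counts, $y$ and $D_h$ under prior $h$. Couple $\Omega_0$ and $\Omega_1$ so that the common counts agree, and use Lemma 3 whenever it applies. This is possible because $(y,D_h)$ depends on the common counts only through $N$.

Let $\iota$ be the probability of an idle row, and let $\phi_h$ be the filler probability on side $h$. Under prior $h$,
$$
\Phi\mid\Omega_h\sim\mathrm{Bin}\big(N',\ \phi_h/(W\iota)\big). \tag{6}
$$
Write $\mathbb P_h$ for the law of the marginal tables under prior $h$. Define a hybrid law $\mathbb H$ as follows. Draw $\Phi$ from (6) with $h=1$, and then generate the tables from the conditional law of prior $0$ given $(\Omega_0,\Phi)$. We claim that
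$$
\mathrm{TV}(\mathbb P_1,\mathbb H)=o(1). \tag{7}
$$

Use the same $\Phi$ in both experiments. By Lemma 3 and the inequalities of Chebyshev and Markov, all of the following hold with probability $1-o(1)$:

- the conclusions of Lemma 3, with at most $e^m$ tickets on each side;
- $R,R'=(0.6+o(1))m$, $\ R_c=(0.4+o(1))m$, and $R_f=(4+o(1))m$;
- $R_s$ is within $m^{1/10}\sqrt H$ of $2H-4.8m$;
- $\Phi$ is within $m^{1/10}\sqrt H$ of the interval $[H-m,H]$.

Condition on such values. By (4) and Poisson marking, the numbers of groups at distinct positions are independent Poisson variables. Write their means as $q_h=q_h^{\rm reg}+q_h^{\rm wit}+q^{\rm out}$, where the outer term is the same on both sides.

Let $g$ and $g'$ be the mass functions of $\mathrm{Bin}(R,\theta)$ and $\mathrm{Bin}(R',1-\theta)$. Then $q_0^{\rm wit}=0$ and
$$
\begin{aligned}
q_h^{\rm reg}(e,s)&=\nu\,g'(s-\Phi)\sum_kD_h(k)\,g(e-k),\\
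q_1^{\rm wit}(e,s)&=mD_1(e)\,\mathbf 1\{s=\Phi+R'\}.
\end{aligned}
$$
The means can differ only in the rectangle $k_-\le e\le N+R$, $\ \Phi\le s\le\Phi+R'$, which has $O(m^2)$ positions.

**Witnesses.** We have $g(0)g'(R')=(1-\theta)^{R+R'}\ge(1-\theta)^{2m}$. Choose $C_1$ so that $\nu\ge m^4(1-\theta)^{-2m}$. The term $k=e$ then shows that $q_1^{\rm wit}\le m^{-3}q_1^{\rm reg}$ everywhere.

**Positions with $e\le k_-+2R/3$.** For $1\le t\le2R/3$,
$$
\frac{g(t-1)}{g(t)}=\frac{t(1-\theta)}{(R-t+1)\theta}\le\frac1\rho.
$$
Thus $g(e-k)\le\rho^{-(k-k_-)}g(e-k_-)$ for all $k\ge k_-$. By (5) and $D_1(k_-)\ge1$,
$$
|q_0^{\rm reg}-q_1^{\rm reg}|\le m^{-3}\nu\,g'(s-\Phi)\,g(e-k_-)\le m^{-3}q_1^{\rm reg}.
$$

**The rest of the rectangle.** Here $0.49m\le e\le2.7m$, so $0\le e-R_c\le R_f$. Since $H\ge10m$, we also have $0\le s\le1.1H\le R_s$ and
$$
\frac{(s-R_s/2)^2}{R_s}=O\Big(\frac{m^2}H+m^{1/5}\Big)=O(m).
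$$
Apply the standard bound $\binom Sk2^{-S}\ge(S+1)^{-1}e^{-S\,\mathrm{kl}(k/S\|1/2)}$. With $H\le m^3$, it gives
$$
q^{\rm out}(e,s)\ge\nu'\,2^{-R_f}\,\frac{\exp\{-4(s-R_s/2)^2/R_s\}}{R_s+1}\ge\nu'e^{-O(m)}.
$$
The implied constant does not depend on $C_2$. On either side, the inner groups contribute at most $(\nu+m)e^m$. Choose $C_2$ so that this is at most $m^{-3}q^{\rm out}$.

We have shown that $|q_0-q_1|\le2m^{-3}\max(q_0,q_1)$ throughout the rectangle. Lemma 4 and independence across positions let us couple all the total group sizes, with failure probability $O(m^2\cdot m^{-3})$. Overflow has probability $o(1)$ in both experiments, since its probability does not depend on how $\Phi$ is drawn. This proves (7).

### B.5 The remaining information

The laws $\mathbb H$ and $\mathbb P_0$ differ only in which version of (6) generates $\Phi$. We have $|\phi_1-\phi_0|\le v$ and $\phi_0\ge\eta/2$. Dummy successes are idle and have probability at least $1/10$, so $1-\phi_0/(W\iota)\ge1/10$.

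The chain rule, data processing and $\mathbb EN'=n\iota$ give
$$
\mathrm{KL}(\mathbb H\,\|\,\mathbb P_0)
\le\mathbb E\Big[N'\,\mathrm{kl}\Big(\frac{\phi_1}{W\iota}\,\Big\|\,\frac{\phi_0}{W\iota}\Big)\Big]
\le\frac{20nv^2}{W\eta}
\le\frac{1280\,n\gamma^2}W+\frac{20}m.
$$

Suppose a rule $\Psi$ using only the tables is $\delta$-valid and has power $3/4$. No model in prior $0$ has a safe candidate, so $\mathbb P_0(\Psi\ne\bot)\le\delta$. Prior $1$ gives $\mathcal C_\gamma$ probability $1-o(1)$, so (7) implies $\mathbb H(\Psi\ne\bot)\ge2/3$ for large $m$. The coupling error affects only this second probability, which is why $\delta$ may be arbitrarily small.

By (2) and (3),
$$
\frac L5\le\mathrm{KL}(\mathbb H\,\|\,\mathbb P_0)\le1280\,c_0L+\frac{20}m.
$$
Since $L\ge\log4$, this is false when $c_0$ is small and $C$ is large. Proposition 3, and hence Theorem 1(b), follows. ∎

## C Boundary case: one candidate

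A loose weight bound causes a separate loss, even when row order is retained. The full-log rule below treats poorly logged decisions separately, as in the switching estimator of Wang et al. (2017), and counts them as failures.

**Proposition 4.** *Take $p,\gamma,\delta,W$ as in Theorem 1. Let one deterministic candidate's action be logged with probability $1/2$ in context $x_1$ and $1/W$ in context $x_2$. Require $\delta$-validity under all models, and certification with probability $3/4$ when $\mathbb P(x_2)=0$ and $G\le u-\gamma$. Full logs suffice when $n\ge16uL/\gamma^2$. Any rule that sees only $(w_i,Y_i)_{i\le n}$ needs*
$$
n\ge\frac L{30}\min\Big\{\frac1{\gamma^2},\ \frac W\gamma\Big\}.
$$

At $\gamma=cu$, the penalty is at least of order $\min\{W,1/u\}$.

*Proof.* Set $\xi=wZ$ in context $x_1$ and $\xi=1$ in context $x_2$. Then $\xi\in[0,2]$ and $\mathbb E\xi\ge G$, with equality if $\mathbb P(x_2)=0$. Certify when $\bar\xi\le u-\gamma/2$, and apply Lemma 1(i).

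For necessity, use binary outcomes and let all other actions succeed. Under $P_1$, only $x_1$ occurs and $G=u-\gamma$. Under $P_0$, context $x_2$ has probability $2\gamma$ and the candidate always fails there, while $x_1$ still contributes $u-\gamma$ to the risk. Thus $P_0$ is unsafe. The laws of $(w,Z)$ are:

| | $(2,0)$ | $(2,1)$ | $(W,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $P_1$ | $(p+\gamma)/2$ | $(u-\gamma)/2$ | $0$ | $1/2$ |
| $P_0$ | $(p-\gamma)/2$ | $(u-\gamma)/2$ | $2\gamma/W$ | $1/2+\gamma-2\gamma/W$ |

For these laws, $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le8\gamma^2+2\gamma/W$. Data processing and (2) complete the proof. ∎
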